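# Sum-Max Graph Partitioning: Ratio 2 − 2/k for Fixed k and k/2 − c for Large k

Claude

*Autonomous unpublished manuscript*

**Abstract.** SUM-MAX GRAPH PARTITIONING asks for a cheapest partition of a connected edge-weighted graph into $k$ clusters, where each pair of clusters pays for the heaviest edge between them. Watrigant, Bougeret, Giroudeau and König gave a greedy algorithm of worst-case ratio $k/2$. For every constant $c$, we give a deterministic polynomial-time algorithm of ratio $\max\{2-\frac2k,\ \frac k2-c\}$. In particular, for every fixed $k$ the ratio drops from $k/2$ to $2-2/k$. Under the Strongish Planted Clique Hypothesis, $c$ cannot be replaced by a function of $k$ that tends to infinity. We also prove that the problem is $\mathcal{NP}$-hard for every fixed $k\ge 9$, and for every fixed $k\ge40$ with unit weights. This answers a question of the same authors.

## 1 Introduction

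### 1.1 Description of the Problem

Most partitioning objectives charge a solution for every edge that it cuts. The objective studied here, introduced in [12], charges only one edge for each pair of clusters. For disjoint vertex sets $X$ and $Y$, let $w(X,Y)$ be the largest weight of an edge between them, or $0$ if there is no such edge.

> SUM-MAX GRAPH PARTITIONING
> **Input:** a connected graph $G=(V,E)$, positive integer edge weights $w$, an integer $k\le|V|$
> **Output:** a partition $P=(P_1,\dots,P_k)$ of $V$ into non-empty clusters
> **Goal:** minimize $val(P)=\sum_{i<j}w(P_i,P_j)$

We write $n=|V|$, $m=|E|$ and $[k]=\{1,\dots,k\}$, and we denote the optimal value by $\mathrm{OPT}$. We assume $k\ge3$. Running times count arithmetic operations on weights at unit cost.

### 1.2 Related Work

The closest work is that of Watrigant, Bougeret, Giroudeau and König [12]. Their greedy algorithm deletes edges from lightest to heaviest until $k$ components appear. Their main theorem bounds its ratio by
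$$1+\Big(\frac k2-1\Big)\theta,\qquad\text{where }\ \theta=\max\Big\{\frac{w(e)}{w(e')}: e\ne e',\ w(e)\le w(e')\Big\}. \tag{1}$$
This equals $k/2$ as soon as two edges have the same weight, and the algorithm can attain $k/2$. They also solve the case $k=3$ exactly, prove $W[1]$-hardness for the parameter $k$, and prove $\mathcal{NP}$-hardness for fixed $k\ge4$ when a vertex of each cluster is prescribed. They ask whether the problem itself can be solved in time $n^{f(k)}$ or is $\mathcal{NP}$-hard for some fixed $k$. Their further work [13] excludes ratio $O(n^{1-\varepsilon})$ when $k$ is part of the input, unless $\mathcal P=\mathcal{NP}$. For arbitrary weights we know of no earlier ratio below $k/2$, even for a fixed $k\ge4$.

For comparison, MIN-K-CUT is polynomial for fixed $k$ [5] and has a $(2-2/k)$-approximation in general [10]. These results do not transfer, since the sum-max objective ignores how many edges join two clusters.

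With unit weights the problem is related to surjective homomorphism and surjective constraint satisfaction, which are hard for many fixed targets [2, 9]. Our reduction for fixed $k$ starts from a surjective form of 1-IN-3-SAT, in the spirit of [2]. It must also exclude every other target of equal or smaller cost.

Our algorithms use two classical tools. One is to guess a few vertices whose neighbours then have only two possible labels, and to finish with 2-SAT [3, 4]. The other is the single-linkage hierarchy of a weighted graph [6]. Our lower bounds for large $k$ combine the universal-vertex reduction of [12] with hardness results for DENSEST SUBGRAPH [7, 8].

### 1.3 Our Contributions

Our main result (Theorem 3) is, for every integer constant $c\ge1$, a deterministic polynomial-time algorithm whose ratio is at most each of
$$\max\Big\{2-\frac2k,\ \frac k2-c\Big\}\qquad\text{and}\qquad 1+\theta\cdot\max\Big\{1-\frac1k,\ \frac k2-c\Big\}.$$
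For $c\ge2$, the second bound is strictly smaller than (1) for all $k\ge4$ and all $\theta$. The degree of the polynomial depends on $c$. Together with our lower bounds, this gives the following picture.

- When $k$ is fixed:
  - ratio $2-2/k$ is achievable in polynomial time;
  - for $k\ge9$, every ratio below $85/84$ is $\mathcal{NP}$-hard to achieve;
  - for $k\ge40$, the problem is $\mathcal{NP}$-hard even with unit weights.
- When $k$ is part of the input:
  - ratio $k/2-c$ is achievable in polynomial time for every constant $c$ and all $k\ge2c+6$;
  - ratio $k/2-\omega(1)$ is not, under the Strongish Planted Clique Hypothesis;
  - ratio $(\frac12-\varepsilon)k$ is not, under the Almost-Exponential Time Hypothesis.

Section 2 proves the lower bounds. Section 3, which can be read independently, gives the algorithm.

## 2 Computational Complexity

We first bound what can be achieved when $k$ grows, and then turn to fixed $k$.

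### 2.1 Hardness When k Is Part of the Input

We use two hypotheses.

- The *Strongish Planted Clique Hypothesis* (SPCH) [8] states that, for some $\delta\in(0,\frac12)$, no algorithm running in time $N^{o(\log N)}$ distinguishes the random graph $\mathcal G(N,\frac12)$ from the same graph with a planted clique of size $\lceil N^\delta\rceil$, with error at most $1/3$ on each side.
- The *Almost-Exponential Time Hypothesis* (Almost-ETH) [7] states that there is no $\delta>0$ for which 3-SAT on $N$ variables can be solved in time $O(2^{N^{1-\delta}})$.

**Theorem 1.** *Let $\varepsilon>0$, let $f$ be any function, and let $\gamma(k)\to\infty$. The following hold even for unit weights, and even if the ratio is only required for all sufficiently large $k$.*

*(a) Under SPCH, ratio $k/2-\gamma(k)$ cannot be achieved in time $f(k)n^{O(1)}$.*

*(b) Under SPCH, ratio $(\frac12-\varepsilon)k$ cannot be achieved in time $f(k)n^{o(k)}$.*

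*(c) Under Almost-ETH, ratio $(\frac12-\varepsilon)k$ cannot be achieved in polynomial time.*

*Proof.* The reduction is from the following problem.

> DENSEST SUBGRAPH WITH PERFECT COMPLETENESS
> **Input:** an integer $\ell$ and a graph $F$ on $N$ vertices that contains an $\ell$-clique
> **Goal:** find $\ell$ vertices spanning as many edges as possible

Under SPCH, it has no $o(\ell)$-approximation in time $f(\ell)N^{O(1)}$ [8, Theorem 2], and no constant-factor approximation in time $f(\ell)N^{o(\ell)}$ [8, Theorem 8]. Under Almost-ETH, it has no constant-factor approximation in polynomial time [7, Theorem 1].

Bounded values of $\ell$ are handled by exhaustive search. Otherwise, let $G$ be the complement of $F$ together with a universal vertex, and let $k=\ell+1$. Making each vertex of the clique a singleton cluster shows that $\mathrm{OPT}\le\ell$.

An algorithm of ratio $k/2-\gamma$ therefore returns a partition of value at most $\binom k2-\gamma\ell$. At least $\gamma\ell$ pairs of its clusters are non-adjacent, and none of these pairs involves the cluster of the universal vertex. Pick one vertex from each of the other $\ell$ clusters. These vertices span at least $\gamma\ell$ edges of $F$, which gives ratio $(\ell-1)/(2\gamma)$. This is $o(\ell)$ if $\gamma\to\infty$, and it is at most $1/(2\varepsilon)$ if $\gamma=\varepsilon k$. □

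### 2.2 Hardness for Fixed Values of k

We start from the following $\mathcal{NP}$-complete problem [11].

> POSITIVE 1-IN-3-SAT
> **Input:** a set $U$ of variables and a family of triples of variables
> **Question:** Is there an assignment that makes exactly one variable true in each triple?

**The Gadget.** Let $\Lambda=\{u,\bar u:u\in U\}\cup\{0,1\}$, with $\bar0=1$ and $\bar{\bar x}=x$. Let $Q\subseteq\Lambda^3$ consist of all orderings of the input triples and all orderings of the triples $(x,\bar x,0)$, for $x\in\Lambda$. Let $X_1,X_2,X_3$ be disjoint copies of $\Lambda$. For $j=1,2,3$, join each triple of $Q$ to the copy in $X_j$ of its $j$-th entry. We call these edges *links*.

Suppose that $Q$ is partitioned into $q$ non-empty parts and each $X_j$ into $p_j$ non-empty parts. Let $\Gamma_j$ be the bipartite graph in which a part of $Q$ and a part of $X_j$ are adjacent when a link joins them. Let $L$ be the total number of edges of $\Gamma_1,\Gamma_2,\Gamma_3$.

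**Lemma 1.** *(i) We have $L\ge\sum_j\max\{q,p_j\}$. If $q=2$, then $L\ge p_1+p_2+p_3+2$.*

*(ii) If the instance is satisfiable, there are partitions with $q=3$, $p_1=p_2=p_3=2$ and $L=9$.*

*(iii) If there are partitions with $q=3$, $p_1,p_2,p_3\ge2$ and $L\le9$, the instance is satisfiable.*

*Proof.* Say that coordinate $j$ *determines* a set $Z\subseteq Q$ if membership in $Z$ depends only on the $j$-th entry. We claim that a set determined by two different coordinates is $\emptyset$ or $Q$. By symmetry, let these be the first two coordinates. The indicator of $Z$ at $(x_1,x_2,x_3)$ can then be written both as $\phi(x_1)$ and as $\psi(x_2)$. The triple $(x,0,\bar x)$ gives $\phi(x)=\psi(0)$ for every $x$, which proves the claim.

(i) The graph $\Gamma_j$ has no isolated vertex, so it has at least $\max\{q,p_j\}$ edges. Let $q=2$. If $\Gamma_j$ is disconnected, the two parts of $Q$ lie in different components, so coordinate $j$ determines them. By the claim, this happens for at most one $j$. Every other $\Gamma_j$ has at least $p_j+1$ edges.

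(ii) Extend a satisfying assignment to $\Lambda$ in the natural way. Split each $X_j$ by truth value, and split $Q$ by the position of the unique true entry. The orderings of $(1,0,0)$ show that all parts are non-empty. Each part of $Q$ has one neighbour in each $\Gamma_j$.

(iii) Each $\Gamma_j$ has exactly three edges, one at each part of $Q$. As $p_j\ge2$, some part $T_j$ of $X_j$ is adjacent to exactly one part $Z_j$ of $Q$. A triple then lies in $Z_j$ if and only if its $j$-th entry lies in $T_j$. By the claim, $Z_1,Z_2,Z_3$ are distinct, so they are the three parts of $Q$. If $\alpha_j:\Lambda\to\{0,1\}$ is the indicator of $T_j$, we obtain
$$\alpha_1(x_1)+\alpha_2(x_2)+\alpha_3(x_3)=1\quad\text{for all }(x_1,x_2,x_3)\in Q.$$
If $\alpha_3(0)=1$, the triples $(x,\bar x,0)$ force $T_1=\emptyset$, which is false. Hence $\alpha_3(0)=0$, and likewise $\alpha_1(0)=\alpha_2(0)=0$. It follows that $\alpha_i(x)=1-\alpha_j(\bar x)$ for all $x$ and all $i\ne j$. Thus $\alpha_1=\alpha_2=\alpha_3$, and this assignment satisfies the instance. □

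**Theorem 2.** *For every fixed $k\ge9$ and every $\rho<85/84$, it is $\mathcal{NP}$-hard to approximate* SUM-MAX GRAPH PARTITIONING *within $\rho$. For every fixed $k\ge40$, the problem is $\mathcal{NP}$-hard with unit weights.*

*Proof.* Merging two clusters never increases the value, and merging two adjacent clusters decreases it by at least $1$. We use this to pass to larger values of $k$.

*First case: arbitrary weights.* Let $k=9$. Make $Q$ a clique with edges of weight $10$, make each $X_j$ a clique with edges of weight $15$, and give the links weight $1$.

- If the instance is satisfiable, Lemma 1(ii) gives a partition of value $30+45+9=84$.
- Conversely, take a 9-partition of value at most $84$. Assign each cluster to one of the cliques that it meets. Say that $n_0$ clusters go to $Q$ and $n_j$ to $X_j$. The value is at least $10\binom{n_0}2+15\sum_{j=1}^3\binom{n_j}2$. For integers $x\ge0$, convexity gives
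$$10\tbinom x2\ge30+25(x-3)+5|x-3|,\qquad 15\tbinom x2\ge15+25(x-2)+5|x-2|.$$
Since the $n_j$ sum to $9$, the value is at least $85$ unless $(n_0,n_1,n_2,n_3)=(3,2,2,2)$. This holds for every assignment, so no cluster meets two cliques. The value is therefore $75+L$, and Lemma 1(iii) shows that the instance is satisfiable.

For $k>9$, multiply the weights by a large constant $M$ and attach $k-9$ pendant vertices by edges of weight $1$. A satisfiable instance gives value at most $84M+k-9$. Every $k$-partition splits the original vertices into at least nine parts, so an unsatisfiable instance gives value at least $85M$.

*Second case: unit weights.* Let $k=40$. Form a clique $K_0$ from $Q$ and seven new vertices. For $j=1,2,3$, form a clique $K_j$ from $X_j$ and eight new vertices. Keep the links.

- If the instance is satisfiable, use Lemma 1(ii) and make each new vertex a singleton. The value is $4\binom{10}2+9=189$.
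- Conversely, take a 40-partition of value at most $189$, and assign each cluster to a clique that it meets. Let $K_j$ receive $10+\delta_j$ clusters, and put $\Delta=\frac12\sum_{j=0}^3\delta_j^2$. Since $\sum_j\delta_j=0$, we have $\Delta\ge|\delta_j|$ for every $j$, and the pairs assigned to a common clique contribute $180+\Delta$.

  If a cluster met a clique $K_j$ other than its own, the value would be at least $180+\Delta+10+\delta_j\ge190$. So each cluster lies inside one clique. The partitions induced on $Q$ and on the $X_j$ then satisfy
$$q\ge3+\delta_0,\qquad p_j\ge2+\delta_j,\qquad \Delta+L\le9.$$
In particular $\Delta\ge3-q$ and $p_1+p_2+p_3\ge9-q$. Now apply Lemma 1(i). If $q=1$, then $\Delta+L\ge2+8$. If $q=2$, then $\Delta+L\ge1+9$. If $q\ge4$, then $L\ge12$. Hence $q=3$, $L=9$ and $\Delta=0$. Every $p_j$ is then at least $2$, and Lemma 1(iii) applies.

For $k>40$, attach $k-40$ pendant vertices and use the threshold $189+(k-40)$. A satisfiable instance meets it. Conversely, take a partition that meets it and perform $k-40$ merges of adjacent clusters. Use the first merges to absorb the clusters made only of pendant vertices, of which there are at most $k-40$. The result induces a 40-partition of the original graph of value at most $189$. □

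## 3 An Improved Polynomial-Time Approximation Algorithm

The algorithm combines two procedures, one for bounded $k$ and one for large $k$.

### 3.1 Presentation of the Algorithm

For $\tau\ge0$, let $G_{>\tau}$ be the spanning subgraph formed by the edges of weight greater than $\tau$. Let $B(v,\tau)$ be the vertex set of the component of $v$ in $G_{>\tau}$. We call these sets *blocks*. Every block arises for some $\tau$ in $W=\{0\}\cup w(E)$. For $X\subseteq V$, put $t(X)=w(X,V\setminus X)$.

Both procedures start from the same idea. Shrink $k-1$ of the optimal clusters to one block each, and put all remaining vertices in the last cluster. Pairs of blocks cost at most $\mathrm{OPT}$ in total. With suitable blocks, the pairs involving the last cluster cost at most $2\,\mathrm{OPT}$. This already gives ratio $3$ for fixed $k$. The first procedure lowers the ratio by allowing some clusters to stay whole. The second guesses only a few blocks and computes the others.

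**Bounded k.** For $v\in V$ and $x,y,z\in W$, define the *region*
$$R(v,x,y,z)=\bigcup\big\{B(u,z): \text{an edge of weight}>y\text{ joins }u\text{ to a vertex of }B(v,x)\big\}.$$
There are at most $n(m+1)^3$ regions, and the empty set is one of them. A *pattern* consists of:

- vertices $v_1,\dots,v_k$;
- bounds $\mu_{ij}\in W$ for $1\le i<j\le k$;
- a region $R_i$ and an index $p(i)\in[k-1]$ for each $i\in[k-1]$.

Its *budget* is $\sum_{i<j}\mu_{ij}$. Write $R=\bigcup_iR_i$. A partition $(P_1,\dots,P_k)$ *fits* the pattern if:

- (F1) $v_i\in P_i$ for all $i\le k$;
- (F2) $R_i\subseteq P_i\cup P_{p(i)}$ for all $i<k$;
- (F3) $w(P_i,P_j)\le\mu_{ij}$ for all $i<j<k$;
- (F4) $w\big(P_i,\,V\setminus(P_i\cup R)\big)\le\mu_{ik}$ for all $i<k$.

**Algorithm 1** (bounded $k$)

```
for every pattern do
    use 2-SAT to find a partition that fits it, if there is one
end for
return the cheapest partition found
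```

**Large k.** Any two blocks are nested or disjoint. The blocks thus form a rooted tree with at most $2n-1$ nodes, whose root is $V$ and whose leaves are the singletons. For a non-singleton block $B$, let $\lambda(B)$ be the least $\tau\in W$ such that $B$ is not contained in one component of $G_{>\tau}$. For disjoint blocks $S$ and $S'$, put $\beta(S,S')=\lambda(B)$, where $B$ is the smallest block containing both.

A block contains both $u\in S$ and $v\in S'$ if and only if it contains $B$. Hence, for all such $u,v$ and all $\tau\ge0$,
$$u\text{ and }v\text{ are connected in }G_{>\tau}\iff\tau<\beta(S,S'). \tag{2}$$
In particular $w(S,S')\le\beta(S,S')$. For two families $\mathcal X,\mathcal Y$ of blocks, all pairwise disjoint, define
$$\Phi_{\mathcal X}(\mathcal Y)=\sum_{S\in\mathcal Y}\Big(t(S)+\sum_{T\in\mathcal X}w(S,T)\Big)+\sum_{\{S,S'\}\subseteq\mathcal Y}\beta(S,S').$$

**Algorithm 2** (with a parameter $r$, $0\le r\le k-1$)

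```
for every vertex v0 and every family X of r disjoint blocks avoiding v0 do
    call a block free if it avoids v0 and all blocks of X
    find a family Y of k-1-r disjoint free blocks minimizing Phi_X(Y)
    if Y exists, record the partition made of the blocks of X,
        the blocks of Y, and the set of all remaining vertices
end for
return the cheapest partition recorded
```

The last cluster contains $v_0$, so every recorded partition has $k$ non-empty clusters.

### 3.2 Analysis of the Algorithm

**Notations.** Fix an optimal partition $(V_1,\dots,V_k)$, and put
$$h_{ij}=w(V_i,V_j),\qquad t_i=t(V_i)=\max_{j\ne i}h_{ij},\qquad d_i=\sum_{j\ne i}h_{ij}.$$
Then $t_i\le d_i$ and $\sum_id_i=2\,\mathrm{OPT}$. Number the clusters so that $d_k$ is the largest $d_i$. This gives $d_k\ge2\,\mathrm{OPT}/k$. The definitions also give
$$t(B(v,\tau))\le\tau,\qquad\text{and}\qquad B(v,\tau)\subseteq V_i\ \text{ whenever }v\in V_i\text{ and }\tau\ge t_i. \tag{3}$$

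**Preliminaries.** The first three lemmas concern Algorithm 1.

**Lemma 2.** *The value of a partition that fits a pattern is at most the budget of the pattern. Given a pattern, one can find a fitting partition, or decide that none exists, in polynomial time.*

*Proof.* By (F2), $P_k$ is disjoint from $R$. So (F4) gives $w(P_i,P_k)\le\mu_{ik}$. Together with (F3), this proves the first claim.

For $v\in V$ and $i<k$, let the Boolean variable $x_{v,i}$ mean that $v\in P_i$. A vertex with no true variable belongs to $P_k$. Take the following clauses, where $i,j<k$ and each edge $uv$ is considered in both orientations:

- $\neg x_{v,i}\vee\neg x_{v,j}$ for all $v$ and $i<j$;
- $x_{v_i,i}$ and $\neg x_{v_k,i}$ for all $i$;
- $x_{v,i}\vee x_{v,p(i)}$ for all $i$ and $v\in R_i$;
- $\neg x_{u,i}\vee\neg x_{v,j}$ whenever $i<j$ and $w(uv)>\mu_{ij}$;
- $\neg x_{u,i}\vee x_{v,i}$ whenever $w(uv)>\mu_{ik}$ and $v\notin R$.

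The first group makes the clusters disjoint. The other four express (F1) to (F4) exactly, and (F1) makes the clusters non-empty. This is a 2-SAT formula of polynomial size, so it can be solved in polynomial time [1]. □

We next select clusters for which a heaviest incident pair will be charged at the price of the second heaviest.

**Lemma 3.** *There are a set $A\subseteq[k-1]$ and a map $\pi:A\to[k-1]\setminus A$, with $h_{a,\pi(a)}=t_a$ for all $a\in A$, such that the numbers $s_a=\max\{h_{aj}:j\in[k]\setminus\{a,\pi(a)\}\}$ satisfy*
$$\sum_{i<k}t_i-\sum_{a\in A}(t_a-s_a)\le\mathrm{OPT}.$$

*Proof.* Order the pairs $\{i,j\}\subseteq[k]$ by $h_{ij}$, breaking ties in a fixed way. For $i<k$, let $\{i,\pi(i)\}$ be the largest pair containing $i$. The chosen pairs form a forest, because the smallest pair of a cycle would be chosen by neither of its endpoints.

Let $J=\{i<k:\pi(i)\ne k\}$, and define $s_i$ as in the statement for all $i\in J$. A proper 2-colouring of the forest splits $J$ into two classes. Let $A$ be a class with the larger sum of $t_i-s_i$. Then $\pi(A)\subseteq[k-1]\setminus A$, and
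$$\sum_{i<k}t_i-\sum_{a\in A}(t_a-s_a)\le\sum_{i\in J}\frac{t_i+s_i}2+\sum_{i\in[k-1]\setminus J}t_i.$$
For $i\in J$ we have $t_i+s_i\le d_i$. For $i\in[k-1]\setminus J$ we have $t_i=h_{ik}\le d_i$. In both cases the term of index $i$ is at most $(d_i+h_{ik})/2$. Finally,
$$\sum_{i<k}\frac{d_i+h_{ik}}2=\frac{(2\,\mathrm{OPT}-d_k)+d_k}2=\mathrm{OPT}.\qquad\square$$

The next lemma is the central step. For each $a\in A$ it saves $t_a-s_a$, either on the pair $\{a,\pi(a)\}$ or on the pair $\{a,k\}$.

**Lemma 4.** *Some pattern of budget at most $2\,\mathrm{OPT}-d_k$ has a fitting partition.*

*Proof.* Take $A$, $\pi$ and $s_a$ from Lemma 3.

*Choice of the vertices.* For $i\in[k]\setminus\pi(A)$, choose $v_i\in V_i$ arbitrarily. This fixes $v_a$ for all $a\in A$. For $a\in A$ and $b=\pi(a)$, put $N_a=R(v_a,t_a,s_a,t_b)$. We claim that
$$N_a\subseteq V_a\cup V_b. \tag{4}$$
By (3), $B(v_a,t_a)\subseteq V_a$. A vertex $u$ joined to this block by an edge heavier than $s_a$ therefore lies in $V_a\cup V_b$. Since $t_b\ge h_{ab}=t_a$, property (3) shows that $B(u,t_b)$ lies in $V_a$ or in $V_b$. This proves (4).

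Call an index $b\in\pi(A)$ *covered* if
$$V_b\subseteq\bigcup_{a\in A:\ \pi(a)=b}N_a.$$
If $b$ is covered, choose $v_b\in V_b$ arbitrarily. Otherwise choose $v_b\in V_b$ outside this union. For every $i$, put $S_i=B(v_i,t_i)\subseteq V_i$. Then, for $a\in A$,
$$w(S_a,S_b)\le s_a\quad\text{if }b=\pi(a)\text{ is not covered}. \tag{5}$$
Indeed, a heavier edge from $S_a$ to some $u\in S_b$ would give $v_b\in B(u,t_b)\subseteq N_a$.

*The partition.* Let $A'=\{a\in A:\pi(a)\text{ is covered}\}$. Put $P_i=V_i$ for $i\in A'\cup\pi(A')$, and $P_i=S_i$ for all other $i<k$. Let $P_k$ contain the remaining vertices. Then $P_i\subseteq V_i$ for $i<k$, and $V_k\subseteq P_k$.

*The pattern.* Use the vertices $v_i$, and put $\mu_{ij}=w(P_i,P_j)$ for $i<j<k$. For $i<k$, put
$$(R_i,\ p(i),\ \mu_{ik})=\begin{cases}(N_i,\ \pi(i),\ s_i)&\text{if }i\in A',\\ (\emptyset,\ i,\ t_i)&\text{otherwise.}\end{cases}$$
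Conditions (F1) and (F3) hold by construction, and (F2) follows from (4). For $i\notin A'$, condition (F4) holds because $P_i$ is $V_i$ or $S_i$, so that $t(P_i)\le t_i$. For $a\in A'$, every edge heavier than $s_a$ that leaves $P_a=V_a$ ends in $V_{\pi(a)}$. This set is contained in $R$, because $\pi(a)$ is covered. So (F4) holds in this case too.

*The budget.* For $i<j<k$ we have $\mu_{ij}\le h_{ij}$. For $a\in A\setminus A'$ we have $P_a=S_a$ and $P_{\pi(a)}=S_{\pi(a)}$. By (5), the bound for the pair $\{a,\pi(a)\}$ is then at most $s_a$, whereas $h_{a,\pi(a)}=t_a$. These pairs are distinct, since $A\cap\pi(A)=\emptyset$. Hence
$$\sum_{i<j<k}\mu_{ij}\le\mathrm{OPT}-d_k-\sum_{a\in A\setminus A'}(t_a-s_a),\qquad \sum_{i<k}\mu_{ik}=\sum_{i<k}t_i-\sum_{a\in A'}(t_a-s_a).$$
Adding these and applying Lemma 3 completes the proof. □

The next two lemmas concern Algorithm 2.

**Lemma 5.** *Each iteration of Algorithm 2 takes time $n^{O(1)}$, with an exponent independent of $r$ and $k$.*

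*Proof.* For a block $B$ and $0\le j<k$, let $D(B,j)$ be the minimum of $\Phi_{\mathcal X}$ over families of $j$ disjoint free blocks contained in $B$. It is $+\infty$ if there is no such family, and $D(B,0)=0$.

If $j=1$ and $B$ is free, one candidate is $\{B\}$. Every other non-empty family is distributed among the children $B_1,\dots,B_p$ of $B$. Two of its blocks that lie in different children contribute exactly $\lambda(B)$ to the last sum in $\Phi_{\mathcal X}$. The best such family therefore has cost
$$\lambda(B)\binom j2+\min_{j_1+\dots+j_p=j}\ \sum_{l=1}^p\Big(D(B_l,j_l)-\lambda(B)\binom{j_l}2\Big).$$
Adding the children one at a time computes this minimum for all $j$ in $O(pk^2)$ operations. We process the tree from the leaves upward, and recover $\mathcal Y$ from $D(V,k-1-r)$ by backtracking. □

**Lemma 6.** *If $S_i\subseteq V_i$ is a block for each $i\in[k]$, then $\sum_{i<j}\beta(S_i,S_j)\le\frac k2\mathrm{OPT}$.*

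*Proof.* For $\tau\ge0$, let $H_\tau$ be the graph on $[k]$ whose edges are the pairs with $h_{ij}>\tau$. If $\beta(S_i,S_j)>\tau$, then (2) gives a path from $V_i$ to $V_j$ in $G_{>\tau}$. So $i$ and $j$ lie in the same component of $H_\tau$. A component with $s$ vertices has at least $s-1$ edges and contains $\binom s2\le\frac k2(s-1)$ pairs. Hence
$$\big|\{\{i,j\}:\beta(S_i,S_j)>\tau\}\big|\le\frac k2\,\big|\{\{i,j\}:h_{ij}>\tau\}\big|.$$
Integrating over $\tau\ge0$ gives the claim. □

The last lemma is needed only for the bound involving $\theta$.

**Lemma 7.** *If $\theta<1$, the greedy algorithm of [12] has ratio at most $1/(1-\theta)$. If $\theta\le1-1/k$, an optimal partition can be found in time $n^{O(k\log k)}$.*

*Proof.* All weights are distinct. Let $w_0$ be the weight of the last edge deleted by the greedy algorithm, so that its clusters are the $k$ components of $G_{>w_0}$. Its value is at most $w_0(1+\theta+\theta^2+\cdots)=w_0/(1-\theta)$. Just before the last deletion there were only $k-1$ components. So every $k$-partition cuts an edge of weight at least $w_0$, which proves the first claim.

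If $\theta\le1-1/k$, then $\mathrm{OPT}\le kw_0$. Every optimal cluster is thus a union of components of $G_{>kw_0}$. Let $D$ be the number of edges with weight in $(w_0,kw_0]$. Then $\theta^{-D}\le k$, so $D\le k\ln k$. The graph $G_{>kw_0}$ has at most $k+D$ components, and an optimal partition arises from them by at most $D$ merges. There are at most $n^{2D}$ merge sequences to try. □

**Proof of the Approximation Ratio.** We bound the ratio of each procedure and then combine the two.

**Proposition 1.** *Algorithm 1 runs in time $n^{O(k^2)}$ and has ratio at most $2-2/k$.*

*Proof.* The number of patterns is at most
$$n^k(m+1)^{\binom k2}\big(kn(m+1)^3\big)^{k-1}=n^{O(k^2)}.$$
By Lemma 2, each is treated in polynomial time. By Lemmas 2 and 4, the returned value is at most $2\,\mathrm{OPT}-d_k\le(2-2/k)\,\mathrm{OPT}$. □

**Proposition 2.** *Algorithm 2 runs in time $n^{r+O(1)}$ and has ratio at most*
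$$3+\frac1{k-1}\binom{k-1-r}2.$$
*If $r\le k-2$, this is at most $\frac{k-r}2+2$.*

*Proof.* There are at most $n(2n)^r/r!\le2n^{r+1}$ iterations, so the running time follows from Lemma 5.

Let $q=k-1-r$. Choose any $v_i\in V_i$, and put $S_i=B(v_i,t_i)$. By (3), $S_i\subseteq V_i$ and $t(S_i)\le t_i$. By Lemma 6, the average of $\beta(S_i,S_j)$ over all pairs is at most $\mathrm{OPT}/(k-1)$. Averaging over the $q$-subsets of $[k]$ gives a subset $Y$ of size $q$ with
$$\sum_{\{i,j\}\subseteq Y}\beta(S_i,S_j)\le\binom q2\frac{\mathrm{OPT}}{k-1}.$$
Pick $z\in[k]\setminus Y$, and consider the iteration with $v_0=v_z$ and $\mathcal X=\{S_i:i\notin Y\cup\{z\}\}$. The family $\mathcal Y^*=\{S_i:i\in Y\}$ is feasible in this iteration. The computed family $\mathcal Y$ therefore satisfies $\Phi_{\mathcal X}(\mathcal Y)\le\Phi_{\mathcal X}(\mathcal Y^*)$.

In the recorded partition $P$, the pair formed by a block $S$ and the last cluster costs at most $t(S)$. A pair $S,S'\in\mathcal Y$ costs at most $\beta(S,S')$. Thus
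$$\begin{aligned}
val(P)&\le\sum_{T\in\mathcal X}t(T)+\sum_{\{T,T'\}\subseteq\mathcal X}w(T,T')+\Phi_{\mathcal X}(\mathcal Y^*)\\
&\le\sum_it_i+\sum_{i<j}h_{ij}+\sum_{\{i,j\}\subseteq Y}\beta(S_i,S_j)\\
&\le\Big(3+\frac1{k-1}\binom q2\Big)\mathrm{OPT}.
\end{aligned}$$
If $1\le q\le k-1$, the last factor is at most $3+\frac{q-1}2=\frac{k-r}2+2$. □

We can now prove the main theorem.

**Theorem 3.** *For every integer $c\ge1$,* SUM-MAX GRAPH PARTITIONING*, with $k$ part of the input, has a deterministic algorithm that runs in time $n^{O(c^2)}$ and whose ratio is at most each of*
$$\max\Big\{2-\frac2k,\ \frac k2-c\Big\}\qquad\text{and}\qquad1+\theta\cdot\max\Big\{1-\frac1k,\ \frac k2-c\Big\}.$$

*Proof. First case: $k\le2c+5$.* If $\theta\le1-1/k$, compute an optimal partition by Lemma 7. Otherwise run Algorithm 1. By Proposition 1, its ratio is at most
$$2-\frac2k\le1+\Big(1-\frac1k\Big)^2\le1+\Big(1-\frac1k\Big)\theta.$$
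Either way the running time is $n^{O(c^2)}$.

*Second case: $k\ge2c+6$.* Run the greedy algorithm and Algorithm 2 with $r=2c+4$, and return the cheaper partition. This takes time $n^{O(c)}$. Put $\sigma=k/2-c$. By Proposition 2, the ratio is at most $\sigma$. If $\theta\ge1-1/\sigma$, then also $\sigma\le1+\sigma\theta$. If $\theta<1-1/\sigma$, Lemma 7 bounds the ratio by
$$\frac1{1-\theta}=1+\frac\theta{1-\theta}\le1+\sigma\theta.\qquad\square$$

*Remark 1.* Under SPCH, Theorem 1(a) shows that no polynomial-time algorithm improves on $k/2$ by an amount that tends to infinity with $k$. In this sense, the arbitrary constant $c$ of Theorem 3 is best possible.

*Remark 2.* Ratio $2$ can be reached in time $k^{O(k^2)}n^{O(k)}$. In Algorithm 1, guess $M=\max_{i<j}h_{ij}$ and let the $\mu_{ij}$ range over the multiples of $M/k^3$ in $[0,M]$. Lemma 2 is unaffected. Rounding up the bounds of Lemma 4 preserves fitting and adds at most $\binom k2M/k^3\le\mathrm{OPT}/(2k)$ to the budget. By Theorem 1(b), under SPCH the exponent $O(k)$ cannot be lowered to $o(k)$, even for ratio $(\frac12-\varepsilon)k$.

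## 4 Conclusion

The approximability of SUM-MAX GRAPH PARTITIONING depends strongly on whether $k$ is fixed. When $k$ is part of the input and large, any constant can be subtracted from the ratio $k/2$ in polynomial time, and under SPCH no amount tending to infinity can. For every fixed $k\ge9$, the approximation threshold lies between $85/84$ and $2-2/k$, unless $\mathcal P=\mathcal{NP}$. We leave open the exact value of this threshold, and the complexity of the weighted problem for $4\le k\le8$.
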